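# Admissibility and minimaxity in estimation of a high-dimensional covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a $p\times p$ normal covariance matrix from $n<p$ observations is studied under the Stein loss, and a complete class theorem is proved. In contrast to the case $n\ge p$, an admissible estimator need not be generalized Bayes. Its inverse is a posterior mean plus a term acting on the null space of the sample covariance matrix. For all orthogonally equivariant estimators, and for all estimators with locally bounded inverse, this term is generated by a matrix-valued prior on singular normal distributions. A converse gives a necessary and sufficient condition for admissibility in a wide class of scale equivariant estimators, together with closed-form admissible estimators that are not generalized Bayes. Linear shrinkage estimators of Ledoit–Wolf type are shown to be inadmissible and are improved explicitly. For the singular Stein loss, the minimax risk and the exact price of an unknown rank are determined.

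*AMS 2020 subject classifications:* Primary 62C07, 62C15; secondary 62C20, 62H12.

*Key words and phrases:* Admissibility, complete class, generalized Bayes estimator, minimaxity, pseudo Wishart distribution, singular normal distribution, Stein loss.

## 1 Introduction

The subject of this paper is the decision theory of a normal covariance matrix when there are more variables than observations. Let $X$ be a $p\times n$ matrix with independent $\mathcal N_p(0,\Sigma)$ columns, where $p>n$ and $\Sigma$ is positive definite. Write $P_\Sigma$ for the law of $X$, and put $S=XX^t$. An estimator $\delta=\delta(X)$ takes positive definite values and is judged by the Stein loss
$$
L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log\det(\Sigma^{-1}\delta)-p. \tag{1.1}
$$
Its risk is $R(\delta,\Sigma)=E_\Sigma L(\delta,\Sigma)$. We ask which estimators are admissible.

For $n\ge p$, James and Stein (1961) found a minimax estimator, and improvements were studied by Dey and Srinivasan (1985), Sheena and Takemura (1992) and many others. The search for unimprovable estimators is guided by the principle that, in a continuous exponential family, they are generalized Bayes. See Sacks (1963), Brown (1971, 1986) and Berger and Srinivasan (1978). Proofs of this principle use Laplace transforms in the interior of the convex support of the sufficient statistic. When $p>n$, the statistic $S$ lies on the boundary with probability one, so these proofs do not apply.

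For $p>n$, Tsukuma (2016) obtained dominance results under (1.1). He started from an empirical Bayes estimator and improved it through a chain of modifications on the column space of $S$, leaving open the choice of the eigenvalue on the null space. He also introduced a singular version of (1.1), constructed a James–Stein type estimator for it, and raised the difficulty caused by an unknown rank. Related estimators are due to Chételat and Wells (2016), Haddouche and Lu (2021), Besson (2025) and Yekutieli et al. (2026). Asymptotic optimality is treated by Ledoit and Wolf (2004, 2018). To our knowledge, no complete class theorem is available for $p>n$.

Section 2 supplies one. An admissible estimator satisfies
$$
\delta^{-1}=E[\Sigma^{-1}\mid X]+N(X)/m(X),\qquad N\succeq0,\quad NX=0,
$$
where $m$ is the marginal density of a generalized prior. Under a mild condition, $N$ is a matrix-weighted mixture of *singular* normal laws, although the model contains only nonsingular ones. The section also proves a converse, which allows an arbitrary mixture of this kind subject to a growth condition on $\delta$.

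Section 3 turns these results into an exact criterion for scale equivariant estimators that inflate very small sample eigenvalues more than the James–Stein weights do. It follows that the generalized Bayes estimators do not form a complete class whenever $2\le n<p$. Explicit improvements on the Ledoit–Wolf estimator and on Tsukuma's empirical Bayes estimator are given as well. Section 4 solves the minimax problem for the singular loss, with known and with unknown rank. Section 5 contains some remarks.

## 2 A complete class theorem

### 2.1 Preliminaries

Let $\mathcal X$ be the set of $p\times n$ matrices of rank $n$. The word "locally" refers to compact subsets of $\mathcal X$. In Sections 2 and 3, relations between functions of $X$ hold almost everywhere. The symbol $\preceq$ denotes the positive semi-definite order, $\|\cdot\|$ is the operator norm, and $C$ is a constant that may change from line to line.

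Write $S=H\Lambda H^t$, where $H=(h_1,\dots,h_n)$, $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_n)$ and $\ell_1\ge\dots\ge\ell_n>0$. Choose $H_0$ so that $(H,H_0)$ is orthogonal. An estimator is *orthogonally equivariant* if $\delta(OX)=O\delta(X)O^t$ for orthogonal $O$. It is *scale equivariant* if $\delta(cX)=c^2\delta(X)$ for $c>0$.

For a nonzero measure $\mu$ on the closed cone $\{\Omega\succeq0\}$, put
$$
m(X)=\int e^{-\operatorname{tr}\Omega S/2}\mu(d\Omega),\qquad M(X)=\int\Omega\, e^{-\operatorname{tr}\Omega S/2}\mu(d\Omega).
$$
Both are always assumed finite almost everywhere. A prior $\pi$ for $\Omega=\Sigma^{-1}$ corresponds to $\mu\propto(\det\Omega)^{n/2}\pi$, normalized so that $m$ is the marginal density. An estimator is *generalized Bayes* if $\delta^{-1}=M/m$ for some $\mu$.

We enlarge the parameter space by allowing the eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $\Sigma$ to lie in $[0,\infty]$. Formally, $\Sigma$ is identified with $B=\Sigma(I+\Sigma)^{-1}$, which ranges over the compact set $0\preceq B\preceq I$. Define
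$$
Q_\Sigma(dX)=e^{\operatorname{tr}S/2}P_B(dX).
$$
In an eigenbasis of $\Sigma$, this is a constant multiple of the product of the measures $\exp(-|x_i|^2/2\sigma_i)\,dx_i$ over the rows $x_i$ of $X$. A factor with $\sigma_i=0$ is the point mass at zero. Let
$$
\Theta=\{\Sigma:\sigma_n>0\},\qquad \Theta_0=\{\Sigma\in\Theta:\sigma_p=0\}.
$$
For $\Sigma\in\Theta$, the measure $Q_\Sigma$ is carried by $\mathcal X$. The open set $\Theta\setminus\Theta_0$ is homeomorphic to $\{\Omega\succeq0\}$, so $m\,dX$ and $M\,dX$ are mixtures of the $Q_\Sigma$ over that set.

A matrix function $N$ is called a *boundary term* if
$$
N(X)\,dX=\int_{\Theta_0}A(\Sigma)\,Q_\Sigma(dX)\,\gamma(d\Sigma), \tag{2.1}
$$
where $\gamma$ is $\sigma$-finite, $A(\Sigma)\succeq0$ has trace one, and the range of $A(\Sigma)$ lies in the kernel of $\Sigma$. Each $Q_\Sigma$ in (2.1) is singular, but the mixture is required to have a density. Clearly $N\succeq0$ and $NX=0$. We call $\delta$ a *boundary Bayes estimator* if
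$$
\delta^{-1}=\frac{M+N}{m} \tag{2.2}
$$
for some $\mu$ and some boundary term $N$.

The following lemma compares a mixture at different scales.

**Lemma 2.1.** *Let $w\,dX=\int_\Theta Q_\Sigma\,\gamma(d\Sigma)$, and let $w_J$ be the density of the part of this mixture with $\sigma_n\in J$. For $\tau>0$ and $T\ge1$,*
$$
w_{(0,\tau]}(X)\le e^{-3\ell_n/(8\tau)}\,w(X/2), \tag{2.3}
$$
$$
\int_{\operatorname{tr}S\le3}w_{[T,\infty]}\,dX\le CT^{-n^2/2}\int_{\mathcal K_T}w\,dX, \tag{2.4}
$$
*where $\mathcal K_T=\{\ell_n\ge T,\ \operatorname{tr}S\le(2n+3)T\}$ and $C$ depends only on $n$.*

**Proof.** Let $\Sigma$ have range $W$ of dimension $r$. On $W^n$, the density of $Q_\Sigma$ is proportional to $e^{-u/2}$, where $u=\sum_{i\le r}|x_i|^2/\sigma_i$. The column space of $X$ has dimension $n$, so it contains a unit vector $v$ in the span of the eigenvectors belonging to $\sigma_n,\dots,\sigma_r$. Since $S\succeq\ell_nvv^t$, we have $u\ge\ell_n/\sigma_n$. For $\sigma_n\le\tau$ and a Borel set $E$, a change of variables gives
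$$
\int_E e^{3\ell_n/(8\tau)}\,dQ_\Sigma\le 2^{nr}Q_\Sigma(E/2)\le2^{np}Q_\Sigma(E/2).
$$
Integration with respect to $\gamma$ proves (2.3).

Now let $\sigma_n\ge T$. In the eigenbasis, let $X_1$ consist of the first $n$ rows of $X$ and $X_2$ of the others. The density factor of $X_1$ lies between $\exp(-\operatorname{tr}X_1^tX_1/2T)$ and $1$. Let $a$ be the mass that the remaining factors give to $\{\operatorname{tr}X_2^tX_2\le3\}$. Then $Q_\Sigma(\operatorname{tr}S\le3)\le Ca$. Restriction to $TI\preceq X_1^tX_1\preceq2TI$ gives $Q_\Sigma(\mathcal K_T)\ge T^{n^2/2}a/C$. This proves (2.4). ∎

### 2.2 The form of an admissible estimator

**Theorem 2.1.** *Let $\delta$ be admissible and have finite risk.*

1. *The representation (2.2) holds for some $\mu$ and some $N\succeq0$ with $NX=0$.*
2. *If $\delta^{-1}$ is locally bounded, then $\delta$ is boundary Bayes.*
3. *If $\delta$ is orthogonally equivariant, then $\delta^{-1}$ is locally bounded, and $\delta$ is boundary Bayes with an orthogonally invariant $\mu$.*

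We first establish, in the form needed here, the necessary condition of Stein (1955) and Farrell (1968).

**Lemma 2.2.** *Let $\delta$ be as in Theorem 2.1, and let $\varepsilon>0$. There is a finite, compactly supported prior $\pi$ on the positive definite matrices, with $\pi(\{I\})\ge1$, whose marginal density $m_\pi$ and Bayes estimator $\delta_\pi$ satisfy*
$$
\int L(\delta,\delta_\pi)\,m_\pi\,dX\le\varepsilon .
$$
*If $\delta$ is orthogonally equivariant, $\pi$ can be taken orthogonally invariant.*

**Proof.** Write an estimator as $\delta'=a^2$ with $a\succ0$. The loss is strictly convex in $a$, and it is lower semicontinuous when extended by $+\infty$. By Fatou's lemma, the sublevel sets of each $R(\cdot,\Sigma)$ are closed and convex as sets of functions $a\in L^2(P_I)$. Those of $R(\cdot,I)$ are also bounded, hence weakly compact.

Put $\Delta_\Sigma=R(\delta',\Sigma)-R(\delta,\Sigma)$. By admissibility, the weakly compact sets $\{\Delta_I+\varepsilon\le\eta,\ \Delta_\Sigma\le\eta\}$, indexed by $\Sigma$ and $\eta>0$, have empty intersection. Finitely many of them already have empty intersection. Separation of convex sets in finite dimensions then gives $\eta>0$, a finite set $F$, and probability weights such that
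$$
w_0(\Delta_I+\varepsilon)+\sum_{\Sigma\in F}w_\Sigma\Delta_\Sigma\ge\eta
$$
for every $\delta'$ of finite risk. Taking $\delta'=\delta$ shows that $w_0>0$.

Let $\pi$ put mass $1$ at $I$ and additional mass $w_\Sigma/w_0$ at each $\Sigma\in F$. Taking $\delta'=\delta_\pi$ shows that the excess Bayes risk of $\delta$ is at most $\varepsilon$. This excess is the stated integral. If $\delta$ is equivariant, the excess is a convex, rotation invariant function of $\pi$, so $\pi$ may be averaged over rotations. ∎

**Proof of Theorem 2.1.** Apply Lemma 2.2 with $\varepsilon=1/k$, and denote the resulting objects by $\mu_k,m_k,M_k,\delta_k$. Put $e_k=L(\delta,\delta_k)m_k$, so that $\int e_k\to0$. We pass to subsequences without comment.

Since $m_k$ is at least the density of $P_I$, we may assume that $\delta_k\to\delta$ on a set $\mathcal G$ of full measure. Divide $\mu_k$ by the value of $m_k$ at one fixed point of $\mathcal G$. These values are bounded below, so $\int e_k\to0$ still holds.

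(1) Jensen's inequality for the posterior distribution at $X$ gives, for every $X'$,
$$
m_k(X')\ge m_k(X)\exp\{-\tfrac12\operatorname{tr}\delta_k(X)^{-1}X'X'^t\}. \tag{2.5}
$$
Thus, for each $X\in\mathcal G$, the sequence $m_k(X)$ is bounded away from $0$ and $\infty$, and $M_k(X)$ is bounded. Let $\mu$ be a vague limit of $\mu_k$ on the closed cone.

For $X\in\mathcal G$, the measures $e^{-\operatorname{tr}\Omega S/2}\mu_k$ have bounded first moments and therefore converge weakly. Hence $m_k\to m$ and $M_k\to m\delta^{-1}$ on $\mathcal G$. Fatou's lemma gives $N:=m\delta^{-1}-M\succeq0$.

The function $(\operatorname{tr}\Omega S)e^{-3\operatorname{tr}\Omega S/8}$ is bounded and continuous in $\Omega$. If $X$ and $X/2$ both lie in $\mathcal G$, weak convergence at $X/2$ therefore gives $\operatorname{tr}M_kS\to\operatorname{tr}MS$ at $X$. It follows that $\operatorname{tr}NS=0$, that is, $NX=0$.

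(2) We first strengthen the convergence. For every $\eta>0$ there is $C_\eta$ such that $|x-1|\le\eta+C_\eta(x-\log x-1)$ for $x>0$. Applying this to the eigenvalues of $\delta^{1/2}\delta_k^{-1}\delta^{1/2}$ yields
$$
\|M_k-m_k\delta^{-1}\|\le\|\delta^{-1}\|(\eta m_k+C_\eta e_k). \tag{2.6}
$$
Let $U$ be a ball with closure in $\mathcal X$. Since $\nabla m_k=-M_kX$, we have $\|\nabla m_k\|\le C(m_k+e_k)$ on $U$.

Suppose that $\int_Um_k\to\infty$ along a subsequence. The functions $m_k/\int_Um_k$ are then bounded in $W^{1,1}(U)$, have integral one, and tend to zero almost everywhere. This contradicts the compactness of the embedding $W^{1,1}(U)\subset L^1(U)$. Thus $m_k$ is bounded in $W^{1,1}(U)$, and $m_k\to m$ in $L^1(U)$. By (2.6),
$$
M_k\to M+N\quad\text{locally in }L^1. \tag{2.7}
$$

Write $M_k\,dX=\int_\Theta Q_\Sigma\,\Gamma_k(d\Sigma)$, where $\Gamma_k$ is a positive semi-definite matrix measure. For continuous $\varphi\ge0$ with compact support in $\mathcal X$, the function $\Sigma\mapsto\int\varphi\,dQ_\Sigma$ is continuous. It is positive throughout $\Theta$ if $\varphi>0$ on $\{X^tX=I\}$. By (2.7), the $\Gamma_k$ are therefore bounded on compact subsets of $\Theta$. Let $\Gamma$ be a vague limit.

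The sets $\{\sigma_n\ge\tau\}$ are compact. By (2.3) and (2.7), the contribution of $\{\sigma_n\le\tau\}$ to $\int\varphi\operatorname{tr}M_k$ tends to zero with $\tau$, uniformly in $k$. Consequently
$$
(M+N)\,dX=\int_\Theta Q_\Sigma\,\Gamma(d\Sigma).
$$
Since $\mu_k\to\mu$ vaguely, the open set $\Theta\setminus\Theta_0$ contributes exactly $M\,dX$. On $\Theta_0$, write $\Gamma=A\gamma$ with $\operatorname{tr}A=1$. This gives (2.1). The identity $\operatorname{tr}NS=0$ forces $A(\Sigma)$ to annihilate the range of $\Sigma$ for $\gamma$-almost every $\Sigma$.

(3) Use invariant priors. Given a compact set $K\subset\mathcal X$, choose $X_0\in\mathcal G$ with $\ell_1(X_0)\le\min_K\ell_n$. For $X\in K$, some rotation of $X_0X_0^t$ is $\preceq S$, so $\operatorname{tr}M_k(X)\le\operatorname{tr}M_k(X_0)$. By (2.5), $m_k$ is bounded below on $K$, uniformly in $k$. Hence $\delta^{-1}$ is bounded on $K$, and (2) applies. ∎

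Theorem 2.1 does describe a complete class among estimators of finite risk. Given such an estimator, minimize $R(\cdot,I)$ over all estimators that are at least as good. By the compactness and strict convexity used in Lemma 2.2, the minimizer exists and is unique, so it is admissible.

The proof of part (1) also works for $n\ge p$. In that case $NX=0$ forces $N=0$, and the classical conclusion is recovered.

### 2.3 The converse

Call $\delta$ *tempered* if, for some constants $C$ and $q\ge0$,
$$
\|\delta\|\le C(1+\ell_1)^q,\qquad\|\delta^{-1}\|\le C(1+\ell_1+\ell_n^{-1})^q .
$$
No continuity is assumed. A tempered estimator has finite risk and a locally bounded inverse. For $i\in\mathbb Z$, put $\mathcal S_i=\{e^i\le\operatorname{tr}S<e^{i+1}\}$.

**Theorem 2.2.** *A tempered boundary Bayes estimator is admissible under either of the following conditions.*

1. $\int m\log(2+\ell_1+\ell_n^{-1})\,dX<\infty$.
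2. *The estimator is scale equivariant, $m(cX)=c^{-np}m(X)$ for $c>0$, and $\int_{\mathcal S_0}m\,\ell_n^{-\alpha}dX<\infty$ for some $\alpha\in(0,1]$.*

The main step is to show that dominance over nonsingular $\Sigma$ implies an inequality at the singular laws.

**Lemma 2.3.** *Let $\delta$ be tempered, and suppose that $R(\delta',\Sigma)\le R(\delta,\Sigma)$ for all positive definite $\Sigma$. Then every boundary term $N_1$ satisfies*
$$
\int\operatorname{tr}N_1\delta'\,dX\le\int\operatorname{tr}N_1\delta\,dX. \tag{2.8}
$$
*Further, let $\delta_1^{-1}=(M_1+N_1)/m_1$ be boundary Bayes. If $m_1$ satisfies condition (1) of Theorem 2.2 and $\int\operatorname{tr}(M_1+N_1)\delta\,dX<\infty$, then*
$$
\int L(\delta',\delta_1)\,m_1\,dX\le\int L(\delta,\delta_1)\,m_1\,dX. \tag{2.9}
$$

**Proof.** For $\tau>0$, the measure $e^{-\tau\operatorname{tr}S/2}Q_\Sigma$ is a multiple of a normal law whose covariance has the same kernel as $\Sigma$ and norm at most $1/\tau$. By monotone convergence, it suffices to prove (2.8) when
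$$
N_1\,dX=\int A\,P_\Sigma\,\gamma(d\Sigma),
$$
with $\gamma$ finite and $\|\Sigma\|$ bounded.

Fix $\eta\in(0,1)$. Split $\gamma$ into finitely many pieces, on each of which $A\preceq G\preceq A+\eta I$ for a fixed $G\succ0$. Each piece has an integrable matrix density $N_*\preceq N_1$.

On one piece, put $\Sigma_\varepsilon=\Sigma+\varepsilon G^{-1}$. Because $A\Sigma=0$, we have $A^{1/2}\Sigma_\varepsilon A^{1/2}\preceq\varepsilon I$. Hence
$$
A\preceq\varepsilon\Sigma_\varepsilon^{-1}\preceq G .
$$
The inequality $L(\delta',\Sigma_\varepsilon)\ge(1-\eta)\operatorname{tr}\Sigma_\varepsilon^{-1}\delta'+p\log\eta$ holds pointwise. Temperedness gives $E_{\Sigma_\varepsilon}\log\|\delta^{-1}\|\le C\log(1/\varepsilon)$ for small $\varepsilon$, uniformly on the piece. Multiply the risk inequality at $\Sigma_\varepsilon$ by $\varepsilon$ and integrate over the piece. The result is
$$
(1-\eta)\int\operatorname{tr}\{(N_**f_\varepsilon)\delta'\}\,dX\le\int(\operatorname{tr}G\delta)\,\{(\operatorname{tr}N_*)*f_\varepsilon\}\,dX+o(1),
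$$
where $f_\varepsilon$ is the density of $P_{\varepsilon G^{-1}}$.

The convolutions converge in $L^1$ as $\varepsilon\to0$, and their moments of every order stay bounded. Fatou's lemma applies on the left. The right side converges because $\delta$ has polynomial growth. Thus
$$
(1-\eta)\int\operatorname{tr}N_*\delta'\le\int\operatorname{tr}N_*\delta+\eta\int\operatorname{tr}N_*\operatorname{tr}\delta .
$$
Sum over the pieces and let $\eta\to0$ to obtain (2.8).

Since $m_1$ is integrable, it is the marginal density of a finite prior $\pi_1$ on positive definite matrices. We have
$$
L(\delta,\Sigma)\le\operatorname{tr}\Sigma^{-1}\delta+p\log\|\Sigma\|+p\log\|\delta^{-1}\|,\qquad \log\|\Sigma\|\le E_\Sigma\log\ell_1+C .
$$
The assumptions therefore make the $\pi_1$-Bayes risk of $\delta$ finite, and hence also that of $\delta'$. Fubini's theorem gives
$$
\int\{\operatorname{tr}M_1(\delta'-\delta)-m_1\log\det(\delta'\delta^{-1})\}\,dX\le0 .
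$$
Adding (2.8) yields (2.9). ∎

**Proof of Theorem 2.2.** Let $\delta'$ be at least as good as $\delta$. Under condition (1), take $\delta_1=\delta$ in (2.9), noting that $\operatorname{tr}(M+N)\delta=pm$. This gives $\delta'=\delta$.

Under condition (2), we use the method of Blyth (1951), damping the prior and the boundary term together. Put $K=M+N$. Let $m_{(j)}$ and $K_{(j)}$ be the parts of the mixtures $m$ and $K$ with $e^j\le\sigma_n<e^{j+1}$, and set $F_j=m_{(j)}+\operatorname{tr}\delta K_{(j)}$. We claim that, for some $\beta>0$,
$$
\int_{\mathcal S_i}F_j\,dX\le Ce^{-2\beta|j-i|}\qquad(i,j\in\mathbb Z). \tag{2.10}
$$

The functions $m$ and $K=m\delta^{-1}$ are homogeneous. Rescaling $X$ turns their mixture representations into other representations of the same functions and shifts $j$. It thus suffices to treat $i=0$, with constants depending only on $m$ and $\delta$.

Apply Lemma 2.1 to $w=m+\operatorname{tr}K$, recalling that $\delta$ is bounded on $\mathcal S_0$. By homogeneity, $\int_{\mathcal K_T}w$ is bounded for $T\ge1$. Hence (2.4) proves (2.10) for $j\ge0$, and it also shows that $\{\sigma_n=\infty\}$ contributes nothing. For $j<0$, (2.3) and temperedness give $F_j\le Ce^j\ell_n^{-q-1}m$ on $\mathcal S_0$. Since also $F_j\le(p+1)m$, we obtain
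$$
F_j\le Ce^{j\alpha/(q+1)}\ell_n^{-\alpha}m .
$$
This proves (2.10).

On $\mathcal S_i$, define $\Xi=m^{-1}\sum_je^{\beta|j-i|}F_j$. Then $\Xi\ge1$, and $\int_{\mathcal S_i}\Xi m\le C$ for all $i$. For $0<\eta\le\beta/6$, define a boundary Bayes estimator by
$$
m_\eta=\sum_je^{-\eta|j|}m_{(j)},\qquad K_\eta=\sum_je^{-\eta|j|}K_{(j)},\qquad\delta_\eta^{-1}=K_\eta/m_\eta .
$$
If a probability vector $(a_j)$ satisfies $\sum_ja_je^{\beta|j-i|}\le\Xi$, Jensen's inequality gives
$$
\Xi^{-\eta/\beta}\le e^{\eta|i|}\sum_ja_je^{-\eta|j|}\le\Xi^{\eta/\beta}.
$$
Apply this to $a_j=m_{(j)}/m$, and to $a_j=v^t\delta^{1/2}K_{(j)}\delta^{1/2}v/m$ for unit vectors $v$. On $\mathcal S_i$, it follows that
$$
m_\eta+\operatorname{tr}\delta K_\eta\le(p+1)e^{-\eta|i|}\Xi^{\eta/\beta}m,
$$
and that the eigenvalues of $\delta\delta_\eta^{-1}$ lie between $\Xi^{-2\eta/\beta}$ and $\Xi^{2\eta/\beta}$.

The first bound, condition (2) and the Cauchy–Schwarz inequality verify the hypotheses of (2.9) for $\delta_1=\delta_\eta$. The two bounds and the inequality $e^y-y-1\le y^2e^{|y|}$ give $L(\delta,\delta_\eta)m_\eta\le C\eta^2e^{-\eta|i|}\Xi m$ on $\mathcal S_i$. Therefore
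$$
\int L(\delta',\delta_\eta)\,m_\eta\,dX\le C\eta^2\sum_ie^{-\eta|i|}\le C\eta .
$$
As $\eta\to0$, we have $m_\eta\to m$ and $\delta_\eta\to\delta$. Fatou's lemma gives $\delta'=\delta$. ∎

## 3 Scale equivariant estimators

### 3.1 A trace identity

A scale equivariant estimator can be improved explicitly unless
$$
\operatorname{tr}\delta^{-1}S=np. \tag{3.1}
$$
The argument conditions on a maximal invariant, in the manner of Brewster and Zidek (1974).

**Proposition 3.1.** *Let $\delta$ be scale equivariant, and let $a_1,\dots,a_n$ be the eigenvalues of $X^t\delta^{-1}X$. Let $c=c(X)>-1/\max_ia_i$ be the unique solution of*
$$
\sum_{i=1}^n\frac{a_i}{1+ca_i}=np .
$$
*Then $\delta+cS$ is positive definite and at least as good as $\delta$. Unless (3.1) holds, it is strictly better wherever the risk of $\delta$ is finite. In particular, (3.1) is necessary for admissibility.*

**Proof.** Positive definiteness follows from $1+ca_i>0$. The variable $\operatorname{tr}\Sigma^{-1}S$ is $\chi^2_{np}$ and is independent of the direction of $X$, while $c$ and the $a_i$ depend only on that direction. Given the direction, the expected change in loss is
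$$
npc-\sum_i\log(1+ca_i). \tag{3.2}
$$
This strictly convex function of $c$ vanishes at zero and is minimized by the stated root. The root is zero exactly when (3.1) holds. ∎

Consider first a linear shrinkage estimator
$$
\delta=(1-u)\frac Sn+u\,\frac{\operatorname{tr}S}{np}I,
$$
where $u=u(X)\in(0,1]$ is scale invariant. For $n\ge2$, this class includes the estimators of Ledoit and Wolf (2004) and Chen et al. (2010). Let $s_1,\dots,s_p$ be the eigenvalues of $S/n$, with mean $\bar s$. Whenever $u<1$, strict concavity gives
$$
\operatorname{tr}\delta^{-1}S=n\sum_{i=1}^p\frac{s_i}{(1-u)s_i+u\bar s}<np .
$$
Thus every member of the class other than $u\equiv1$ is inadmissible.

Consider next Tsukuma's empirical Bayes estimator $p^{-1}(S+\hat\lambda_bI)$, where $\sum_i\hat\lambda_b/(\ell_i+\hat\lambda_b)=b$. Suppose that $b\in(0,n)$ is scale invariant, as his three proposed choices are. Then $0<a_i<p$ and $\sum a_i=p(n-b)$. At $c=-b/(np)$, concavity of the logarithm bounds (3.2) by
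$$
-b-(n-b)\log(1-b/n)\le-b^2/(2n).
$$
Proposition 3.1 therefore lowers the risk by at least $E_\Sigma b^2/(2n)$, for every $\Sigma$ and every $p>n$.

The last estimator in Tsukuma's chain of improvements has the eigenvalue $\ell_i/(n+p-2i+1)$ along $h_i$. It satisfies (3.1), but it too is inadmissible when $n\ge2$. Indeed, for the invariant priors in the proof of Theorem 2.1, $\log m_k$ is a symmetric convex function of the $p$ eigenvalues of $S$. Its partial derivatives are therefore ordered like its arguments. On passing to the limit, an orthogonally equivariant admissible estimator of finite risk must have the form
$$
\delta=H\operatorname{diag}(\phi_1,\dots,\phi_n)H^t+\phi_0H_0H_0^t,\qquad\phi_1\ge\dots\ge\phi_n\ge\phi_0. \tag{3.3}
$$
The estimator in question violates this order when $\ell_1/\ell_2$ is close to one. For $n\ge p$, the necessity of order preservation is due to Sheena and Takemura (1992).

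### 3.2 A necessary and sufficient condition

We now consider estimators for which there is $\varepsilon\in(0,1)$ such that
$$
\ell_i\,h_i^t\delta^{-1}h_i\le n+p-2i+1-\varepsilon\qquad\text{whenever }\ell_i\le\varepsilon\ell_1. \tag{3.4}
$$
For an estimator of the form (3.3), this says that a very small sample eigenvalue is multiplied by more than its James–Stein weight $(n+p-2i+1)^{-1}$. The condition places no restriction on $\phi_0$, and it is vacuous for $n=1$.

**Theorem 3.1.** *A tempered, scale equivariant estimator satisfying (3.4) is admissible among all estimators if and only if it is boundary Bayes and satisfies (3.1).*

**Proof.** Necessity follows from Theorem 2.1 and Proposition 3.1.

Suppose that $\delta$ is boundary Bayes and satisfies (3.1). Since $M/m\preceq\delta^{-1}$, the argument for (2.5) shows that $m$ is locally bounded, and hence so is $M$. Also, $m$ is locally bounded away from zero. In the sense of distributions, $\nabla m=-MX=-m\delta^{-1}X$. Thus $\log m$ has a locally Lipschitz version with gradient $-\delta^{-1}X$. By (3.1), $m(cX)=c^{-np}m(X)$.

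Take $X=H\Lambda^{1/2}V^t$ with $\ell_1=1$, and put $X_s=H\Lambda^{s/2}V^t$ for $0\le s\le1$. For almost every $X$ and $s$,
$$
\frac{d}{ds}\log m(X_s)=\frac12\sum_{i=2}^n|\log\ell_i|\;\ell_i^s\,h_i^t\delta(X_s)^{-1}h_i .
$$
The factor following $|\log\ell_i|$ is at most $np$ by (3.1), and it obeys (3.4) once $\ell_i^s\le\varepsilon$. The starting point $X_0$ lies in the compact set $\{X^tX=I\}$. Integration in $s$ therefore gives
$$
m(X)\le C\prod_{i=2}^n\ell_i^{-(n+p-2i+1-\varepsilon)/2}.
$$
By homogeneity, the same bound holds on $\mathcal S_0$.

The image of Lebesgue measure under $X\mapsto(\ell_1,\dots,\ell_n)$ has density proportional to
$$
\prod_i\ell_i^{(p-n-1)/2}\prod_{i<j}(\ell_i-\ell_j)\le\prod_i\ell_i^{(n+p-2i+1)/2-1}.
$$
Hence condition (2) of Theorem 2.2 holds for every $\alpha\in(0,\varepsilon/2)$. ∎

For uniformly well-conditioned estimators, the boundary term disappears.

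**Proposition 3.2.** *Let $n\ge2$, and let $\delta$ be scale equivariant with $C^{-1}(\operatorname{tr}S)I\preceq\delta\preceq C(\operatorname{tr}S)I$. Then $\delta$ is admissible if and only if it is generalized Bayes and satisfies (3.1).*

**Proof.** Theorem 3.1 applies, so it suffices to show that $N=0$ in (2.2). The argument for (2.5) bounds $m$, and hence $N$, on all of $\mathcal S_0$.

Let $U_t$ consist of those $X\in\mathcal S_0$ whose last column is within distance $t$ of the span of the others. Then $\int_{U_t}\operatorname{tr}N=O(t^{p-n+1})$. If $\Sigma\in\Theta_0$ has rank $r$, then $Q_\Sigma(U_t)\ge c_\Sigma t^{r-n+1}$ for small $t$, with $c_\Sigma>0$ and $r<p$. Divide by $t^{p-n+1}$ and apply Fatou's lemma in (2.1). This gives $\gamma=0$. ∎

### 3.3 Explicit admissible estimators

Let $\mathcal V$ denote the column space of $X$, and put $\kappa=(\operatorname{tr}S)^n/\det X^tX$.

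**Theorem 3.2.** *Let $A(\mathcal V)\succeq0$ be any bounded measurable matrix function of $\mathcal V$ whose range is orthogonal to $\mathcal V$. Then*
$$
\delta_A=\frac{\operatorname{tr}S}{np}\left\{I+\kappa^{(p-n)/2}A(\mathcal V)\right\}^{-1} \tag{3.5}
$$
*is admissible. If $n\ge2$, it is generalized Bayes only when $A=0$ almost everywhere.*

**Proof.** The prior $\Sigma=tI$, $dt/t$, gives $m\propto(\operatorname{tr}S)^{-np/2}$ and $M/m=npI/\operatorname{tr}S$.

By the Blaschke–Petkantschin formula, the average of Lebesgue measure on $\mathcal V^n$ over a uniformly distributed $n$-dimensional subspace $\mathcal V$ is a multiple of $(\det X^tX)^{-(p-n)/2}dX$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Then
$$
\iint A(\mathcal V)\,P_{t\Pi_{\mathcal V}}(dX)\,t^{-2}dt\,d\mathcal V\ \propto\ A(\mathcal V)(\det X^tX)^{-(p-n)/2}(\operatorname{tr}S)^{-n^2/2-1}dX .
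$$
The density on the right is a boundary term, and a suitable multiple of it gives (3.5). The estimator is tempered and scale equivariant. Since $\delta_A^{-1}X=npX/\operatorname{tr}S$, it satisfies (3.1) and (3.4). Theorem 3.1 proves admissibility.

Suppose that $\delta_A$ is generalized Bayes for $\mu'$, with marginal $m'$. For almost every $\mathcal V$, the function $m'$ is a finite Laplace transform on the open cone of matrices $S$ with range $\mathcal V$. Its logarithmic gradient on that cone is a multiple of the identity, so $m'$ depends there only on $\operatorname{tr}S$. Differentiating twice in a traceless symmetric direction $E$ supported on $\mathcal V$ gives
$$
\int(\operatorname{tr}\Omega E)^2e^{-\operatorname{tr}\Omega S/2}\mu'(d\Omega)=0 .
$$
Thus $\mu'$-almost every $\Omega$ has scalar compression to each member of a countable dense family of $n$-dimensional subspaces. For $n\ge2$, this forces $\Omega$ to be scalar. Then $\delta_A$ is scalar, and $A=0$. ∎

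In particular, for $n\ge2$ and every $c>0$, the estimator
$$
\frac{\operatorname{tr}S}{np}\left\{HH^t+\frac{H_0H_0^t}{1+c\,\kappa^{(p-n)/2}}\right\} \tag{3.6}
$$
is orthogonally and scale equivariant, admissible, and not generalized Bayes. One may also replace $c$ by the indicator of a set of subspaces such that both the set and its complement have positive measure in every open set. The resulting estimator is admissible, although every version of it is nowhere continuous on $\mathcal X$.

Tsukuma's empirical Bayes estimator also has an admissible counterpart. It is obtained by integrating out the ridge parameter.

**Proposition 3.3.** *For $\nu\ge p+2$, let $g(\lambda)$ be the probability density on $(0,\infty)$ proportional to $\lambda^{-np/2-1}\prod_i(1+\ell_i/\lambda)^{-(n+\nu)/2}$. Then the estimator defined by*
$$
\delta^{-1}=(n+\nu)\int_0^\infty(S+\lambda I)^{-1}g(\lambda)\,d\lambda
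$$
*is admissible.*

**Proof.** This is the generalized Bayes estimator for $\Omega\mid\lambda\sim\mathcal W_p(\nu,\lambda^{-1}I)$ and $d\lambda/\lambda$. It is scale equivariant, and $m$ is homogeneous of degree $-np$.

By monotonicity of the likelihood ratio, $g$ lies stochastically between the densities obtained from $\Lambda=\ell_nI$ and $\Lambda=\ell_1I$. Hence $I/(C\ell_1)\preceq\delta^{-1}\preceq CI/\ell_n$, where the upper bound uses $n(n+\nu-p)>2$. Thus $\delta$ is tempered.

Finally, $\int_{\mathcal S_0}m(\operatorname{tr}S/\ell_n)^\alpha dX$ is a multiple of $E(\operatorname{tr}S/\ell_n)^\alpha$ under the proper prior with $\lambda=1$. Write $X=\Sigma^{1/2}Z$. Then $\operatorname{tr}S/\ell_n$ is at most $n$ times the product of the condition numbers of the independent nonsingular Wishart matrices $\Omega$ and $Z^tZ$. The expectation is therefore finite for small $\alpha$, and Theorem 2.2 applies. ∎

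## 4 Minimax estimation with the singular Stein loss

Now let $\Sigma$ have rank $r$, where $n\le r\le p$, and let estimators be positive semi-definite of rank $n$. Tsukuma's singular loss is
$$
L_n(\delta,\Sigma)=\sum_{i=1}^n\psi(x_i),\qquad\psi(x)=x-\log x-1,
$$
where $x_1,\dots,x_n$ are the largest eigenvalues of $\Sigma^+\delta$, and $\Sigma^+$ is the Moore–Penrose inverse. Let $\bar R_r(\delta)$ be the supremum of the risk over all $\Sigma$ of rank $r$. For real $\rho\ge n$, define
$$
D_\rho=\operatorname{diag}\Big(\frac1{n+\rho-2i+1}\Big)_{i=1}^n,\qquad\delta_\rho=H\Lambda D_\rho H^t,
$$
$$
R_r^*=\sum_{i=1}^n\{\log(n+r-2i+1)-E\log\chi^2_{r-i+1}\},\qquad\Delta(r,\rho)=\sum_{i=1}^n\psi\Big(\frac{n+r-2i+1}{n+\rho-2i+1}\Big).
$$
Here $\delta_r$ is Tsukuma's orthogonally invariant estimator, and $R_r^*$ is the constant risk of his James–Stein type estimator.

**Theorem 4.1.** *If $r$ is known, the minimax risk is $R_r^*$, and $\delta_r$ is minimax. If it is known only that $r_1\le r\le r_2$, for integers $n\le r_1<r_2\le p$, then*
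$$
\inf_\delta\max_{r_1\le r\le r_2}\{\bar R_r(\delta)-R_r^*\}=\Delta(r_1,\rho^*),
$$
*where $\rho^*\in(r_1,r_2)$ is the unique solution of*
$$
\sum_{i=1}^n\frac{r_2-r_1}{n+\rho^*-2i+1}=\sum_{i=1}^n\log\frac{n+r_2-2i+1}{n+r_1-2i+1}. \tag{4.1}
$$
*The infimum is attained by $\delta_{\rho^*}$.*

**Proof.** By Tsukuma (2016, Lemma 2.4), the risk of $H\operatorname{diag}(d_i\ell_i)H^t$ with constant $d_i>0$ is
$$
\sum_{i=1}^nE\Big[(r-n+1)d_i+2\sum_{j>i}\frac{d_i\ell_i-d_j\ell_j}{\ell_i-\ell_j}-\log d_i-\log\chi^2_{r-i+1}-1\Big].
$$
For increasing $d_i$, each fraction is at most $d_i$. Hence $\bar R_r(\delta_\rho)\le R_r^*+\Delta(r,\rho)$.

We shall prove that, for any probability weights $w_r$ with mean $\rho$,
$$
\sum_rw_r\bar R_r(\delta)\ge\sum_rw_r\{R_r^*+\Delta(r,\rho)\}. \tag{4.2}
$$
A point mass then gives the first assertion. For the second, (4.1) has a unique root by monotonicity and the mean value theorem, and it says that $\Delta(r_1,\rho^*)=\Delta(r_2,\rho^*)$. Convexity of $\Delta$ in $r$ gives the upper bound. Weights on $\{r_1,r_2\}$ with mean $\rho^*$ give the lower bound.

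If $w_n=1$, fix the range of $\Sigma$. Then (4.2) is the minimax theorem of James and Stein (1961) in dimension $n$. Otherwise we may assume that $\bar R_r(\delta)<\infty$ for some $r>n$.

We first show that $\delta$ has the column space of $X$ for Lebesgue almost every $X$. Let $O$ be a Haar orthogonal matrix with $r$th column $v$, and take $\Sigma=O\operatorname{diag}(I_{r-1},\varepsilon,0)O^t$. Since $\psi(x)\ge x/2-\log2$, bounded risk gives $Ev^t\delta v\le C\varepsilon$. Given $X$, the law of $v$ is invariant under orthogonal maps that fix the columns of $X$. Therefore
$$
E\big[|H_0^tv|^2\operatorname{tr}H_0^t\delta H_0\big]\le(p-n)\,Ev^t\delta v\le C\varepsilon .
$$
The law of $X$ is rotation invariant, and $X^tX=W+\varepsilon zz^t$, where $W\sim\mathcal W_n(r-1,I)$ and the standard normal vector $z$ are independent. Since $r-1\ge n$, the matrix $W$ has a density. As $\varepsilon\to0$, the law of $X$ thus converges in total variation to a law equivalent to Lebesgue measure, while $|H_0^tv|\to1$ in probability. Hence $H_0^t\delta H_0=0$ almost everywhere. We may write $\delta=XD(X)X^t$ almost everywhere, with $D(X)\succ0$.

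The rest is an invariance argument in the style of Kiefer (1957). The group $\mathcal T_p^+$ of lower triangular matrices with positive diagonal is amenable. It therefore carries absolutely continuous random elements $g_k$ such that, for each fixed $y\in\mathcal T_p^+$, the total variation distance between the laws of $g_ky$ and $g_k$ tends to zero (Bondar and Milnes, 1981).

Let $E_r$ consist of the first $r$ columns of $I_p$. For each rank $r$, take $X=g_kE_rZ$, where $Z$ is an independent $r\times n$ standard normal matrix. Write $Z=YV^t$, with $Y$ lower trapezoidal with positive diagonal and $V$ an independent Haar orthogonal matrix. Bartlett's decomposition gives $EY^tY=D_r^{-1}$.

Let $y\in\mathcal T_p^+$ have first $n$ columns $E_rY$ and remaining columns those of $I_p$. Then $X=g_kyE_nV^t$, and its law is absolutely continuous. The loss equals
$$
l(D',Y)=\operatorname{tr}D'Y^tY-\log\det(D'Y^tY)-n,\qquad D'=V^tD(X)V .
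$$
Replacing $g_ky$ by $g_k$ changes the joint law of $(D',Y)$ by $o(1)$ in total variation. After the replacement, $D'$ is independent of $Y$, and its law does not depend on $r$. For every finite $T$, it follows that
$$
\sum_rw_r\bar R_r(\delta)\ge\inf_{D'\succ0}\sum_rw_rE\min\{l(D',Y),T\}.
$$
The functions being minimized increase with $T$ and are continuous on the one-point compactification of the positive definite cone. Their infima therefore converge to the infimum without truncation. Since $\sum_rw_rD_r^{-1}=D_\rho^{-1}$, that infimum is attained at $D'=D_\rho$ and equals the right side of (4.2). ∎

Thus no data-based choice of the rank improves, in the worst case, on the fixed real number $\rho^*$. For $r_1=n$, $r_2=p$ and $p/n\to\infty$, equation (4.1) gives $\rho^*\sim p/\log(p/n)$. The price of the unknown rank is then asymptotic to $n\log(p/n)$.

## 5 Some remarks

Boundary terms can be read as Lagrange multipliers. Near a singular covariance matrix, the risk under (1.1) diverges at a rate governed by the estimate on the null space. An improvement may not increase this rate, and (2.8) records that constraint. Limit terms of other kinds occur in the stepwise Bayes procedures for finite sample spaces of Brown (1981), and in the complete classes of tests of Brown and Marden (1989).

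The results also explain why an optimal null-space eigenvalue has been hard to identify. Admissibility bounds it from above, by (2.2) and (3.3). However, (3.6) exhibits a continuum of admissible choices, arbitrarily small, that share the same estimate on the column space. Dominance alone cannot select among them.

Two questions remain open. First, Theorem 2.1 holds without (3.4), but our proof of sufficiency in Theorem 3.1 uses it. We have no exact criterion for estimators whose weights approach the James–Stein weights, where a recurrence condition like that of Brown (1971) may be needed. Second, the improvement in Proposition 3.1 is not claimed to be admissible. Admissible improvements exist by Section 2.2, but we do not know one in closed form for the Ledoit–Wolf estimator.
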